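# Exactness of Circuit Bounds for Enriched Credal Bayesian Networks via Frontier Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robustness guarantee is easier to interpret when one knows exactly which perturbations it covers. Wijk, Wang and Kwiatkowska bound the largest probability of an event in a credal Bayesian network by a single pass over a probabilistic circuit. Their main theorem identifies this bound as the exact answer for an enriched network, in which each variable may react to all earlier ones. We give a short, self-contained proof of the theorem in full generality. As the variables are revealed in order, a frontier moves down the circuit, and the product of the computed values on this frontier cannot increase in expectation. This one inequality replaces the circuit expansion and the parameter-tying argument of the original proof.

## 1 Introduction

The probabilities in a Bayesian network are seldom known exactly, and a safety claim should hold for all their plausible values. Credal Bayesian networks [Cozman, 2000] record such knowledge as a set of candidates for each conditional distribution. Maximizing the probability of an event over these sets is computationally hard [de Campos and Cozman, 2005], which motivates the search for bounds.

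Wijk, Wang and Kwiatkowska [2022] obtain a bound by compiling the network into a circuit and letting each sum node choose its weights separately. Their Theorem 3 describes the effect of this relaxation: the bound equals the maximum probability in the *maximal structural enrichment* of the network. This is not immediate. The enrichment chooses a distribution for every history of earlier values, whereas the circuit chooses one for every sum node, and exponentially many histories can share a node.

In this paper we prove their theorem by working on the compiled circuit as it stands. The argument consists of: (i) a lemma showing that each history selects one sum node for the next variable, with the correct credal set; and (ii) a one-step inequality for the product of node values along a frontier. We assume no earlier result. The correctness of the bottom-up pass on these circuits, and the upper bound for the original network, follow along the way.

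### 1.1 Related Work

The theorem, the algorithm and the notion of enrichment are due to Wijk et al. [2022]. They extend the bounds for causal interventions of Wang et al. [2021] and use the bottom-up algorithm for credal sum-product networks of Mauá et al. [2017].

The only earlier proof we know is the original one. It defines a five-case recursion that expands the circuit into a tree, and proves by induction that this preserves the polynomial and the ordering. It then places two credal families on the tree, one tying together the copies of each sum node and one leaving them free. Three equalities of optima link the circuit, these two families and the enriched network. Our proof needs neither the expansion nor the intermediate families. Two ingredients are inherited: Lemma 1 reproves their structural facts about ordered circuits, and the common factor $R$ in our main step corresponds to their observation that copies of a node have proportional child values.

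Bounding an expectation by a process that cannot increase on average is a classical technique. It underlies game-theoretic probability [Shafer and Vovk, 2001], and is closely tied to backward recursion in imprecise probability trees [de Cooman and Hermans, 2008] and robust dynamic programming [Iyengar, 2005]. Circuits have also been used to carry out dynamic programming for influence diagrams [Bhattacharjya and Shachter, 2007]. Our contribution is to read a suitable process directly off the compiled circuit.

## 2 Background

Let $\mathcal N$ be a Bayesian network (BN) with topological ordering $\sigma=(V_1,\dots,V_n)$. Each variable has finitely many values, and at least two; Appendix A covers constant variables. For an instantiation $x=(x_1,\dots,x_n)$, write $x_{<i}=(x_1,\dots,x_{i-1})$, and let $u_i(x)$ be the values of the parents of $V_i$. Note that $u_i(x)$ depends only on $x_{<i}$. The network assigns $x$ the probability $\prod_i\theta_{x_i\mid u_i(x)}$.

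We regard values of different variables as distinct, and introduce an indicator $\lambda_v$ for each value $v$. With indicators and parameters treated as formal symbols, the *network polynomial* [Darwiche, 2003] is

$$
l_{\mathcal N}=\sum_x\mu(x),\qquad \mu(x)=\prod_{i=1}^n\lambda_{x_i}\,\theta_{x_i\mid u_i(x)} .
$$

An *event* $e$ fixes the values of some variables. The assignment $\lambda_e$ sets $\lambda_v=0$ if $v$ contradicts $e$, and $\lambda_v=1$ otherwise. Under it, $\prod_i\lambda_{x_i}$ becomes $\mathbf 1_e(x)$, which is $1$ if $x$ satisfies $e$ and $0$ if not.

## 3 Robust Inference with History-Dependent Parameters

### 3.1 Credal Networks

**Definition 1** [Cozman, 2000]. A *credal BN* $(\mathcal N,\mathcal C)$ specifies a nonempty set $\mathcal C_{i,u}$ of distributions on the values of $V_i$, for each $i$ and each instantiation $u$ of the parents of $V_i$. Its members are the BNs obtained by choosing each $\theta_{\cdot\mid u}$ separately from its set. The supremum of the probability of $e$ over all members is denoted $\mathrm{MAR}_{\max}(\mathcal N,\mathcal C,e)$.

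Every objective in this paper is continuous in the chosen distributions, so replacing the sets by their closures changes no supremum. We therefore take them to be closed and write maxima. They need not be convex.

As a running example, take binary variables ordered $(A,B,C)$ with the single edge $A\to C$. Let $e$ be the event $B=C=1$, and let

$$
\theta_{A=1}=0.5,\quad \theta_{B=1}\in[0.2,0.7],\quad \theta_{C=1\mid A=0}\in[0.1,0.4],\quad \theta_{C=1\mid A=1}\in[0.5,0.8].
$$

### 3.2 The Enriched Problem

**Definition 2** [Wijk et al., 2022]. The *maximal structural enrichment* $(\mathcal N^+_\sigma,\mathcal C^+_\sigma)$ is the credal BN in which $V_i$ has parents $V_1,\dots,V_{i-1}$ and the history $x_{<i}$ has credal set $\mathcal C_{i,u_i(x)}$.

A member of the enrichment is thus a family $q$ of distributions, with joint distribution $p_q$, where

$$
q_i(\cdot\mid x_{<i})\in\mathcal C_{i,u_i(x)},\qquad p_q(x)=\prod_{i=1}^n q_i(x_i\mid x_{<i}).
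$$

In the example, the distribution of $B$ may now depend on $A$, and that of $C$ on both $A$ and $B$.

## 4 Exact Enriched Inference via Probabilistic Circuits

This section recalls the construction of Wijk et al. [2022], proving the facts we need about it, and ends with their theorem.

### 4.1 Ordered Arithmetic Circuits

An *arithmetic circuit* is a rooted directed acyclic graph of sum and product nodes, with indicators and parameters at its leaves. A *complete subcircuit* [Chan and Darwiche, 2006] is the tree traced from the root by following all children of each product node and one child of each sum node. Its *term* is the product of its leaves.

**Definition 3** [Wijk et al., 2022]. A circuit *computes $\mathcal N$ respecting $\sigma$* if:

- **(A1)** The terms of its complete subcircuits sum to $l_{\mathcal N}$.
- **(A2)** Each sum node $t$ splits on some variable $V_i$. That is, it has one child $t[v]$ for each value $v$ of $V_i$, and every complete subcircuit rooted at $t[v]$ contains $\lambda_v$. We call $t$ an *$i$-node*, and $i$ its *index*.
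- **(A3)** The indices of sum nodes strictly increase along every directed path.

The original definition also lists smoothness, decomposability and determinism, which we will not need to invoke. Fix such a circuit, with root $r$. For the example we may take

$$
r=t_A\times t_B,\quad t_A=\sum_a\lambda_a\theta_a\,t_{C\mid a},\quad t_B=\sum_b\lambda_b\theta_b,\quad t_{C\mid a}=\sum_c\lambda_c\theta_{c\mid a}.
$$

Let $\alpha(x)$ be the complete subcircuit that, for every $i$, follows $t[x_i]$ at each $i$-node $t$ it meets.

**Lemma 1.** *The following hold for all $x$ and $i$.*

*(a) The term of $\alpha(x)$ is $\mu(x)$, and every complete subcircuit is $\alpha(y)$ for exactly one $y$.*

*(b) The tree $\alpha(x)$ contains exactly one $i$-node, $t_i(x)$, and this node depends only on $x_{<i}$.*

*(c) The parameter $\theta_{x_i\mid u_i(x)}$ occurs below $t_i(x)$. Any parameter below $t_i(x)$ in the circuit that conditions on a parent of $V_i$ gives that parent its value in $x$.*

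*Proof.* (a) By (A1), the terms of the complete subcircuits are the monomials $\mu(x)$, each occurring once. The subcircuit with term $\mu(x)$ must follow $t[x_i]$ at each $i$-node, since by (A2) any other child brings in a different indicator of $V_i$. So it is $\alpha(x)$.

(b) Changing $x_i$ alone alters $\alpha(x)$ only below $i$-nodes, and by (a) it removes the leaf $\theta_{x_i\mid u_i(x)}$. Hence $\alpha(x)$ has an $i$-node with this leaf below it. If it had two $i$-nodes, neither would lie below the other by (A3), so by (A2) they would contribute two indicators of $V_i$ to $\mu(x)$, which is impossible. The sum nodes above the $i$-node have indices less than $i$, so the path to it is determined by $x_{<i}$.

(c) The first claim was shown in (b). For the second, take a path from $t_i(x)$ to a parameter leaf. Its sum nodes have distinct indices, all at least $i$, so some $\alpha(y)$ with $y_{<i}=x_{<i}$ follows this path. The leaf is then a factor of $\mu(y)$. It therefore conditions on values taken from $y$, and $y$ agrees with $x$ on the parents of $V_i$. ∎

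### 4.2 Relaxation to a Credal SPN

The circuit is now turned into a credal sum-product network (SPN). For each $i$-node $t$, read an instantiation $u$ of the parents of $V_i$ from the parameters below $t$, and set $\mathcal C_t=\mathcal C_{i,u}$. Every sum node lies in some $\alpha(x)$, so Lemma 1 shows that $u$ is well defined and that

$$
\mathcal C_{t_i(x)}=\mathcal C_{i,u_i(x)}. \tag{1}
$$

Next, discard the parameter leaves by setting them to $1$, and give each edge $t\to t[v]$ a weight $w_t(v)$. The credal SPN $(\mathcal S,\mathcal C_{\mathcal S})$ allows any choice of vectors $w_t\in\mathcal C_t$, made separately at each sum node.

Let $l_{\mathcal S}[\lambda_e,w]$ be the value of the root under indicators $\lambda_e$ and weights $w$, and let $\mathrm{MAR}_{\max}(\mathcal S,\mathcal C_{\mathcal S},e)$ be its maximum over $w$. By distributivity this value is a sum over complete subcircuits, so Lemma 1(a) and (b) give

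$$
l_{\mathcal S}[\lambda_e,w]=\sum_x\mathbf 1_e(x)\prod_{i=1}^n w_{t_i(x)}(x_i). \tag{2}
$$

### 4.3 Bottom-Up Maximization

The algorithm computes a number $m(t)\ge0$ at each node and returns $m(r)$. Indicator leaves take their values from $\lambda_e$, and discarded parameter leaves have value $1$. At a product node, $m$ is the product of the values of the children. At a sum node,

$$
m(t)=\max_{w_t\in\mathcal C_t}\ \sum_v w_t(v)\,m(t[v]). \tag{3}
$$

**Proposition 1.** $\;m(r)\le\mathrm{MAR}_{\max}(\mathcal S,\mathcal C_{\mathcal S},e)\le\mathrm{MAR}_{\max}(\mathcal N^+_\sigma,\mathcal C^+_\sigma,e)$.

*Proof.* If each sum node uses a maximizer in (3), every node $t$ evaluates to $m(t)$. This gives the first inequality. For the second, given weights $w$, set $q_i(\cdot\mid x_{<i})=w_{t_i(x)}$. This is well defined by Lemma 1(b), belongs to the enrichment by (1), and satisfies $p_q(e)=l_{\mathcal S}[\lambda_e,w]$ by (2). ∎

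In the example, $m(t_{C\mid0})=0.4$, $m(t_{C\mid1})=0.8$, $m(t_A)=0.6$ and $m(t_B)=0.7$, so the output is $0.42$. The circuit chooses four distributions here, while the enrichment chooses seven. It remains to show that such extra freedom never helps.

### 4.4 Exactness of the Bound

**Theorem 1** [Wijk et al., 2022, Theorem 3]. *For every credal BN, event $e$ and circuit computing $\mathcal N$ respecting $\sigma$,*

$$
m(r)=\mathrm{MAR}_{\max}(\mathcal S,\mathcal C_{\mathcal S},e)=\mathrm{MAR}_{\max}(\mathcal N^+_\sigma,\mathcal C^+_\sigma,e).
$$

*Proof.* By Proposition 1, it suffices to show that $p_q(e)\le m(r)$ for every member $q$ of the enrichment.

For $0\le k\le n$, descend $\alpha(x)$ from the root, stopping at leaves and at sum nodes of index greater than $k$. Call the stopping points the *$k$-th frontier*, and let $F_k(x)$ be the product of $m$ over them. The descent consults only $x_1,\dots,x_k$, so $F_k$ depends only on these values. Since $m$ is multiplicative at product nodes, $F_0=m(r)$. By Lemma 1(a), $F_n=\mathbf 1_e$.

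Fix $k\ge1$ and $x_{<k}$, and let $t=t_k(x)$. By (A3) and Lemma 1(b), $t$ lies on the $(k-1)$-th frontier and is the only $k$-node there. Let $R\ge0$ be the product of $m$ over the rest of that frontier. Neither $t$ nor $R$ depends on $x_k$. To reach the $k$-th frontier, we move from $t$ to $t[x_k]$ and then, by (A3), pass only through product nodes. Hence

$$
F_{k-1}(x)=R\,m(t),\qquad F_k(x)=R\,m(t[x_k]).
$$

By (1), $q_k(\cdot\mid x_{<k})\in\mathcal C_t$, so (3) yields

$$
\sum_{x_k}q_k(x_k\mid x_{<k})\,F_k(x)\ \le\ R\,m(t)=F_{k-1}(x).
$$

Averaging over $x_{<k}$ under $p_q$ gives $\mathbb E_q[F_k]\le\mathbb E_q[F_{k-1}]$. Therefore

$$
p_q(e)=\mathbb E_q[F_n]\le\dots\le\mathbb E_q[F_0]=m(r).\qquad∎
$$

In the example, take $x=(1,1,1)$ and omit leaves of value $1$. The successive frontiers are $\{t_A,t_B\}$, $\{t_{C\mid1},t_B\}$, $\{t_{C\mid1}\}$ and $\varnothing$, with products $0.42$, $0.56$, $0.8$ and $1$. When $C$ is revealed, the value of $B$ enters only through the factor $R$, which is why knowing it cannot improve the choice for $C$.

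Every member of the original credal BN gives a member of the enrichment with the same distribution. We thus also recover the robustness guarantee.

**Corollary 1** [Wijk et al., 2022, Theorem 2]. $\;\mathrm{MAR}_{\max}(\mathcal N,\mathcal C,e)\le m(r)$.

## 5 Conclusions

We have shown that the enrichment theorem follows from tracking one number, the product of the computed values along a frontier. Revealing a variable changes a single factor of this product, and the local maximization at that node bounds its expectation. The history can affect the remaining factors, but it only rescales the local problem by a nonnegative constant. The same proof, with minima in place of maxima and the inequalities reversed, characterizes the corresponding bound on the least probability of an event.

## References

- D. Bhattacharjya and R. D. Shachter. Evaluating influence diagrams with decision circuits. In *UAI*, 2007.
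- H. Chan and A. Darwiche. On the robustness of most probable explanations. In *UAI*, 2006.
- F. G. Cozman. Credal networks. *Artificial Intelligence*, 120(2):199–233, 2000.
- A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3):280–305, 2003.
- C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. In *IJCAI*, 2005.
- G. de Cooman and F. Hermans. Imprecise probability trees: Bridging two theories of imprecise probability. *Artificial Intelligence*, 172(11):1400–1427, 2008.
- G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.
- D. D. Mauá, F. G. Cozman, D. Conaty and C. P. de Campos. Credal sum-product networks. In *ISIPTA*, 2017.
- G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.
- B. Wang, C. Lyle and M. Kwiatkowska. Provable guarantees on the robustness of decision rules to causal interventions. In *IJCAI*, 2021. arXiv:2105.09108.
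- H. Wijk, B. Wang and M. Kwiatkowska. Robustness guarantees for credal Bayesian networks via constraint relaxation over probabilistic circuits. In *IJCAI*, pages 4885–4892, 2022. Theorem numbers refer to arXiv:2205.05793.

## A Deterministic Variables

A decision function is a variable whose credal sets are single point masses, so Theorem 1 applies to it as stated. The worked example of Wijk et al. [2022] uses a more compact circuit than Definition 3 describes. There the $0/1$ parameters of the decision variable are substituted, vanishing terms are dropped, and no sum node splits on that variable. Our proof covers this form too.

Suppose a set $D$ of deterministic variables is treated in this way. Let $V_1,\dots,V_n$ list the other variables in the order $\sigma$, and let $x$ range over their instantiations. Each variable in $D$ is a function of the $V_j$ that precede it. Hence $x$ determines the values of $D$, and $u_i(x)$ still depends only on $x_{<i}$. Include the indicators of these determined values in $\mu(x)$, and use the same values when evaluating $\mathbf 1_e(x)$. The compact circuit then satisfies (A1)–(A3).

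In the enrichment, the variables of $D$ keep their point masses. Any history of positive probability preceding $V_i$ is therefore determined by $x_{<i}$, and the members of the enrichment again have exactly the distributions $p_q$. With these conventions, the proofs of Lemma 1, Proposition 1 and Theorem 1 apply unchanged.

Finally, a variable with only one value can be placed in $D$. Its parameters equal $1$, and a sum node splitting on it has a single child of weight $1$, so it can be regarded as a product node.
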